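# Route and Timetable of the Proximal Algorithm under an Arbitrary Monotone Control. Applications to Tame Hierarchical Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(F_\varepsilon)$ be a family of closed convex functions on $\mathbb R^d$, definable in an o-minimal structure and having minimizers that stay bounded as $\varepsilon\to0$. The model is the function $\Phi_0+\varepsilon\Phi_1+\dots+\varepsilon^{q_N}\Phi_N$ of hierarchical minimization. We describe the whole trajectory of the algorithm
$$-(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}F_{\varepsilon_n}(x_{n+1})$$
for bounded steps and every nonincreasing control $(\varepsilon_n)$. Started near a solution $a$ of the limit problem, the iterates follow one rectifiable arc, which depends neither on the control nor on the steps. A scalar series gives their position on this arc. The error in this description tends to zero with $|x_0-a|+\varepsilon_0+\sum\lambda_n\eta_n$, uniformly in $n$ and in the control.

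For polynomially bounded structures, which cover semialgebraic data, we obtain a finite product formula with a Hölder error bound. In general there can be a continuum of time scales, even with two levels. As a by-product, the iterates converge for every nonincreasing vanishing control. Without definability, we show that Cabot's summability condition for convergence cannot be weakened.

**Key words.** proximal point method, hierarchical minimization, slow control, multiple time scales, sweeping process, o-minimal structure.

**AMS subject classifications.** 37N40, 65K10, 90C25, 03C64.

## 1. Introduction

Let $H=\mathbb R^d$. Consider a closed convex function $\Phi_0:H\to\mathbb R\cup\{+\infty\}$ and finite convex functions $\Phi_1,\dots,\Phi_N$, and set $S_0=\operatorname{argmin}\Phi_0$ and $S_i=\operatorname{argmin}_{S_{i-1}}\Phi_i$. To reach $S_N$ in a single loop, Cabot [11] proposed the algorithm
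$$(A)\qquad -(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}F_{\varepsilon_n}(x_{n+1}),$$
where $\partial_\eta$ is the $\eta$-subdifferential and
$$F_\varepsilon=\Phi_0+\varepsilon\Phi_1+\varepsilon^{q_2}\Phi_2+\dots+\varepsilon^{q_N}\Phi_N,\qquad 1<q_2<\dots<q_N.\tag{1.1}$$
For $N=1$ he proved that the iterates converge to a point of $S_1$ if
$$(D_1)\qquad \Phi_0-\min\Phi_0+\varepsilon\big(\Phi_1-\min\nolimits_{S_0}\Phi_1\big)\ge-\alpha\varepsilon^p\quad\text{for small }\varepsilon$$
and $(\varepsilon_n)\in\ell^p\setminus\ell^1$. He left slower controls open [11, Remark 3.3].

Summability conditions of this kind have remained the main tool; see Attouch–Czarnecki [6], Attouch–Cabot–Czarnecki [4] and Boţ–Chenchene–Csetnek–Hulett [8]. Slower controls have been handled when each $F_\varepsilon$ has a strong minimizer (Attouch–Cominetti [5], and [4]) and for particular penalty schemes (Cominetti–Courdurier [13]). These results concern the end of the trajectory.

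Less is known about the trajectory as a whole. Variational convergence describes it on bounded intervals of one time scale (Attouch [2]). Boursier–Pesme–Dragomir [9] describe two successive phases for a constant Tikhonov parameter, without convexity but under a Morse–Bott assumption. Coderch–Willsky–Sastry–Castañon [12] obtain an approximation valid on all time scales at once for linear systems with a constant parameter.

We ask what the control actually controls. We answer this for every definable convex family with bounded minimizers, as $\varepsilon_0$ and the total error tend to zero. The answer has two parts.

*The control has no influence on the route.* From each solution $a$ of the limit problem ($a\in S_0$ for (1.1)) starts a simple rectifiable arc $\gamma:[0,L]\to H$. Under every nonincreasing control, the iterates started near $a$ move along this arc.

*The control sets the timetable through a scalar series.* Let $\Theta(s,\varepsilon)$ be the number of unit steps needed to reach position $s$ when the parameter is frozen at $\varepsilon$. Then, uniformly in $n$ and in the control,
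$$x_n=\gamma(s_n)+o(1),\qquad s_n=\sup\Big\{s\in[0,L]:\ \sum_{k<n}\frac{\lambda_k}{\Theta(s,\varepsilon_k)}\ge1\Big\}.\tag{1.2}$$

This law has the form of Miner's empirical rule for cumulative damage [21]. We assume no smoothness, growth condition or uniqueness of minimizers. The control may be constant, fast, very slow, or have arbitrary downward jumps. For (1.1), an arbitrary starting point adds only an initial layer, given by the proximal sequence of $\Phi_0$.

Section 2 gives the basic estimates. Section 3 constructs the route and deduces that the iterates converge. Section 4 proves (1.2), our main result (Theorem 4.4). Section 5 gives an explicit formula with an error bound for polynomially bounded structures; for other structures we claim no rate. Section 6 shows which motions already occur with two levels, and that neither definability nor monotonicity can be dropped.

## 2. General results

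### 2.1. Hypotheses and runs

Closed convex functions are assumed proper. "Definable" refers to a fixed o-minimal expansion of the real field [17]. For example, one such structure contains the semialgebraic functions, the exponential and the logarithm. We use two standard facts. First-order constructions preserve definability. A definable function of one variable is piecewise monotone, and the number of pieces is bounded in a definable family. In particular, a bounded definable curve has a limit at $0^+$, and its total variation on $(0,\varepsilon]$ tends to $0$ with $\varepsilon$.

Throughout Sections 2–5 we assume:

$(\mathcal H_F)$ The functions $F_\varepsilon$, $\varepsilon>0$, are closed and convex, the set $\{(\varepsilon,x,t):F_\varepsilon(x)\le t\}$ is definable, and some bounded set meets $\operatorname{argmin}F_\varepsilon$ for all small $\varepsilon$.

For small $\varepsilon$, put $G_\varepsilon=F_\varepsilon-\min F_\varepsilon$. Let $z_*(\varepsilon)$ be the minimizer of least norm, and let $z_*$ be its limit. The *limit solution set* is
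$$S=\{a:\ \text{there are }\varepsilon_k\to0\text{ and }y_k\to a\text{ with }G_{\varepsilon_k}(y_k)\to0\}.$$

*Remark 2.1.* A definable family (1.1) satisfies $(\mathcal H_F)$ whenever $S_1$ is nonempty and bounded. Indeed, take $z\in S_1$ and an open ball centered at $z$ that contains $S_1$. Points of its boundary with $F_\varepsilon\le F_\varepsilon(z)$ could only cluster in $S_1$ as $\varepsilon\to0$, so there are none for small $\varepsilon$. By convexity, $F_\varepsilon$ then has a minimizer in the ball.

For (1.1), hypothesis $(\mathcal H_F)$ gives $S=S_0$. One inclusion follows from lower semicontinuity, and the other from $G_\varepsilon(a)=O(\varepsilon)$ for $a\in S_0$.

Fix $\bar\lambda\ge1$. The parameters satisfy:

$(\mathcal H_\varepsilon)$ $(\varepsilon_n)$ is positive and nonincreasing.

$(\mathcal H_\lambda)$ $0<\lambda_n\le\bar\lambda$ and $\sum\lambda_n=+\infty$.

$(\mathcal H_\eta)$ $\eta_n\ge0$ and $E:=\sum\lambda_n\eta_n<+\infty$.

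A *run* is a sequence $(x_n)$, together with such parameters, for which
$$|x_{n+1}-z|^2+2\lambda_nF_{\varepsilon_n}(x_{n+1})\le|x_n-z|^2+2\lambda_n\big(F_{\varepsilon_n}(z)+\eta_n\big)\qquad(z\in H,\ n\ge0).\tag{R}$$
Expanding the square shows that every sequence generated by $(A)$ is a run.

*Remark 2.2.* Other methods also satisfy (R). The proximal gradient method does, with $\eta_n=0$, if $1/\lambda_n$ is a Lipschitz constant of the gradient. The projected subgradient method for $M$-Lipschitz functions does, with $\eta_n=\frac32M^2\lambda_n$, from a feasible starting point. The results on runs therefore apply to both.

The next lemma uses a moving reference point of finite length, an idea from [5].

**Lemma 2.1.** *For $\varepsilon_0$ small enough, runs are bounded, uniformly when $x_0$ and $E$ are bounded. Let $z(\varepsilon)\in\operatorname{dom}F_\varepsilon$ be a curve on $(0,\varepsilon_0]$ with total variation $V$ and limit $z$ at $0$. Let $D$ bound the distances between the iterates and the points of this curve. Then, for $k\le n$,*
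$$|x_n-z|^2\le|x_k-z|^2+2\sum_{j=k}^{n-1}\lambda_j\big(G_{\varepsilon_j}(z(\varepsilon_j))-G_{\varepsilon_j}(x_{j+1})\big)+6DV+2E.\tag{2.1}$$

*Proof.* Set $r_n=\big(|x_n-z_*(\varepsilon_n)|^2+2\sum_{j\ge n}\lambda_j\eta_j\big)^{1/2}$. By (R) and the triangle inequality,
$$r_{n+1}\le r_n+|z_*(\varepsilon_{n+1})-z_*(\varepsilon_n)|.$$
Since $(\varepsilon_n)$ is monotone, the last terms add up to at most the variation of $z_*(\cdot)$. This proves boundedness.

For (2.1), add the inequalities (R) written at $z(\varepsilon_j)$. The changes of reference point cost at most $2DV$ in total. Replacing the first and the last one by $z$ costs at most $2DV$ each. ∎

### 2.2. Scales and entrance times

A *scale* is the germ at $0^+$ of a nonnegative definable function tending to $0$. Scales are totally ordered. For a scale $b$, set
$$K(b)=\Big\{x:\ \lim_{\varepsilon\to0}d\big(x,[G_\varepsilon\le b(\varepsilon)]\big)=0\Big\}.$$
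This set is closed and convex, contains $z_*$, and increases with $b$.

The limit in the definition exists for every $x$, by definability. Hence $K(b)$ contains every limit of points $y_k\in[G_{\varepsilon_k}\le b(\varepsilon_k)]$ with $\varepsilon_k\to0$. Conversely, projecting $z\in K(b)$ on these sublevel sets gives a definable curve with
$$z(\varepsilon)\to z,\qquad G_\varepsilon(z(\varepsilon))\le b(\varepsilon).\tag{2.2}$$
Moreover $S=\bigcup_bK(b)$. Indeed, for $a\in S$ the definable function $b(\varepsilon)=\min_x\max\{G_\varepsilon(x),|x-a|\}$ has lower limit $0$, so it is a scale, and $a\in K(b)$.

To a run and a scale $b$ we attach a *clock* and an *entrance time*:
$$\tau_b(n)=\sum_{j<n}\lambda_jb(\varepsilon_j),\qquad n_b=\inf\{n\ge1:\ G_{\varepsilon_{n-1}}(x_n)\le b(\varepsilon_{n-1})\}\le+\infty.$$

From now on we fix $a\in S$. We put $R=|a-z_*|$ and denote by $B$ the closed ball of center $z_*$ and radius $R$.

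A *family issued from $a$* is a sequence of runs, indexed by $\nu$, along which $|x_0-a|+\varepsilon_0+E\to0$. We omit the index $\nu$. For such a family, limits and the symbol $o(1)$ refer to $\nu\to\infty$. Iteration indices may depend on $\nu$, and every $o(1)$ is uniform in them.

**Proposition 2.2.** *For every family issued from $a$ and every scale $b$, the following hold.*

(i) *If $z\in K(b)$, then $|x_n-z|\le|x_k-z|+o(1)$ for $k\le n\le n_b$. If $b=0$, this holds for all $k\le n$.*

(ii) *Along the runs with $n_b<+\infty$, every cluster point of $x_{n_b}$ lies in $K(b)$.*

(iii) $\tau_b(n_b)\le R^2/2+o(1)$.

*Proof.* (i) Apply (2.1) to the curve (2.2). The terms with $j<n_b-1$ are negative, and the term $j=n_b-1$ is at most $\bar\lambda b(\varepsilon_j)=o(1)$. If $b=0$, no term is positive.

(ii) This follows from the definition of $n_b$ and the properties of $K(b)$ above.

(iii) Applied to $z_*(\cdot)$, (2.1) gives $2\sum_j\lambda_jG_{\varepsilon_j}(x_{j+1})\le R^2+o(1)$. We have $b(\varepsilon_j)<G_{\varepsilon_j}(x_{j+1})$ for $j<n_b-1$, and the remaining term of $\tau_b(n_b)$ is $o(1)$. ∎

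## 3. The route does not depend on the control

### 3.1. Construction of the route

The route is obtained by projecting successively on the sets $K(b)$, as in Moreau's catching-up algorithm [22]. Descent curves for a given nested family of convex sets are studied in [16, 18], and definable sweeping processes in [15]. Here we must first show that the limit sets $K(b)$ leave no gap.

A *chain* is a finite set of scales $b_0>\dots>b_M=0$ with $a\in K(b_0)$. Its *mesh* is
$$\max_{1\le i\le M}\ \sup\{d(x,K(b_i)):\ x\in K(b_{i-1})\cap B\}.$$

**Lemma 3.1.** *For every $h>0$, any finite set of scales is contained in a chain of mesh at most $h$.*

*Proof.* Choose a scale $b_0$ that dominates the given ones and satisfies $a\in K(b_0)$. Take a finite $h/4$-net $(c_l)$ of $K(b_0)\cap B$, made of points of this set. Put
$$m_l(\varepsilon)=\min\{G_\varepsilon(x):\ |x-c_l|\le h/2\}.$$
Then $m_l$ is a scale, $m_l\le b_0$, and $d(c_l,K(m_l))\le h/2$. Arrange the distinct germs among $b_0$, the $m_l$ and $0$ into a chain.

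Let $i\ge1$ and $x\in K(b_{i-1})\cap B$. Choose $l$ with $|x-c_l|\le h/4$, and a curve $x(\varepsilon)\to x$ with $G_\varepsilon(x(\varepsilon))\le b_{i-1}(\varepsilon)$. For a small fixed $t>0$, the point $(1-t)x(\varepsilon)+tz_*(\varepsilon)$ is eventually within $h/2$ of $c_l$. By convexity,
$$m_l\le(1-t)b_{i-1}<b_{i-1}.$$
Since $m_l$ belongs to the chain, $m_l\le b_i$. Hence $d(x,K(b_i))\le3h/4$. Finally, inserting the given scales does not increase the mesh. ∎

Given a chain, call $(\xi_0,\dots,\xi_r)$, $r\le M$, *admissible* if $\xi_0=a$ and, for $1\le i\le r$,
$$\xi_i\in K(b_i),\qquad|\xi_i-z|\le|\xi_{i-1}-z|\quad\text{for all }z\in K(b_i).\tag{3.1}$$
The successive projections $\xi_i=P_{K(b_i)}\xi_{i-1}$ are admissible. Admissibility is preserved by restriction to a subchain; to check the first term, take $z=a$.

We use the length bound for self-contracted curves, due to Manselli–Pucci [19] and, without continuity, to Daniilidis–David–Durand-Cartagena–Lemenant [14]. For sequences it reads as follows: *if $|\xi_j-\xi_k|\le|\xi_i-\xi_k|$ whenever $i\le j\le k$, then $\sum|\xi_i-\xi_{i-1}|\le c_d\operatorname{diam}\{\xi_i\}$, where $c_d$ depends only on $d$.* Put $\ell=2c_dR$.

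**Lemma 3.2.** *Let $(\xi_i)_{i\le r}$ and $(\xi_i')_{i\le r}$ be admissible for a chain of mesh at most $h$. Then $\xi_i\in B$ and*
$$|\xi_i-\xi_{i-1}|\le2h,\qquad\sum_i|\xi_i-\xi_{i-1}|\le\ell,\qquad|\xi_i-\xi'_i|^2\le4\ell h.$$

*Proof.* In (3.1), the choice $z=z_*$ gives $\xi_i\in B$, and $z=P_{K(b_i)}\xi_{i-1}$ gives the first bound. The choices $z=\xi_k$, $k\ge i$, show that the sequence is self-contracted, which gives the second.

Write $p=\xi_i-\xi_{i-1}$, $p'=\xi'_i-\xi'_{i-1}$ and $w_i=\xi_i-\xi_i'$. Testing each sequence against the $i$-th point of the other gives $2\langle w_i,p\rangle\le|p|^2$ and $-2\langle w_i,p'\rangle\le|p'|^2$. Therefore
$$|w_{i-1}|^2=|w_i-p+p'|^2\ge|w_i|^2-|p|^2-|p'|^2\ge|w_i|^2-2h(|p|+|p'|).$$
Summing from $w_0=0$ gives the last bound. ∎

**Proposition 3.3.** *There is a unique map $b\mapsto e(b)$ from scales to $B$ whose restriction to every chain is admissible. Moreover $e(b)=\gamma(\sigma(b))$, where*

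(i) *$\gamma:[0,L]\to B$ is injective and $1$-Lipschitz, with $L\le\ell$, $\gamma(0)=a$ and $\gamma(L)\in K(0)$;*

(ii) *$\sigma$ is nonincreasing, with dense range in $[0,L]$.*

*Proof.* For each chain, the maps that are admissible on it form a nonempty closed subset of a product of copies of $B$. A finite union of chains is a chain, so these sets have the finite intersection property. Compactness gives $e$. Lemmas 3.1 and 3.2 give uniqueness. They also show that $e$ is the limit of the successive projections as the mesh tends to $0$.

Let $\sigma(b)$ be the supremum of $\sum_{1\le i\le r}|e(b_i)-e(b_{i-1})|$ over the chains with $b_r=b$, and let $L=\sigma(0)\le\ell$. Then $\sigma(b)=0$ if $a\in K(b)$, and
$$\sigma(b')-\sigma(b)\ge|e(b')-e(b)|\qquad(b'<b).\tag{3.2}$$
Given $h>0$, take a chain of mesh at most $h$ whose polygon $(e(b_i))$ has length at least $L-h$. Along this chain, the differences between the two sides of (3.2) add up to at most $h$. Thus $\sigma(b_i)-\sigma(b_{i-1})\le3h$ for all $i$, which proves (ii). By (3.2), the rule $\sigma(b)\mapsto e(b)$ extends to a $1$-Lipschitz map $\gamma$ on $[0,L]$.

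By density, $|\gamma(t)-\gamma(s')|\le|\gamma(s)-\gamma(s')|$ for $s\le t\le s'$. Suppose that $\gamma(s)=\gamma(s')$ with $s<s'$. Then $\gamma$ is constant on $[s,s']$. Choose scales with $s<\sigma(b)<\sigma(b')<s'$. The map $e$ is constant between $b'$ and $b$, so $\sigma(b')=\sigma(b)$, a contradiction. ∎

We call $\gamma$ the *route* from $a$. The *position* $\pi(x)$ of a point $x\in H$ is the smallest $s$ that minimizes $|x-\gamma(s)|$. We have $|\gamma(\pi(x))-\gamma(s)|\le2|x-\gamma(s)|$, and $\gamma^{-1}$ is uniformly continuous. Hence $|\pi(x)-s|$ is small whenever $|x-\gamma(s)|$ is, uniformly in $s$.

### 3.2. Every run follows the route

**Theorem 3.4.** *Assume $(\mathcal H_F)$ and let $a\in S$. Every family issued from $a$ has the following properties.*

(i) *For each scale $b$, $x_{n_b}\to e(b)$ along the runs with $n_b<+\infty$.*

(ii) *Uniformly in $k\le n$, we have $x_n=\gamma(\pi(x_n))+o(1)$ and $\pi(x_k)\le\pi(x_n)+o(1)$.*

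*Proof.* (i) Let $\xi$ be a cluster point of $x_{n_b}$. Take a chain of mesh at most $h$ with $b_r=b$. Once $\varepsilon_0$ is small, $n_{b_0}\le\dots\le n_{b_M}$. Pass to a subsequence along which $x_{n_{b_i}}\to\xi_i$ for all $i\le r$, with $\xi_r=\xi$. By Proposition 2.2 (i) and (ii), the sequence $(\xi_i)$ is admissible. Lemma 3.2 gives $|\xi-e(b)|^2\le4\ell h$, and $h$ is arbitrary.

(ii) Take a chain of mesh at most $h$. Let $i(n)$ be the least $i$ with $n\le n_{b_i}$, or $M$ if there is none. We claim that
$$|x_n-e(b_{i(n)})|\le2h+o(1).\tag{3.3}$$
We apply Proposition 2.2 (i) in three cases.

- If $n\le n_{b_0}$, take $z=a$ and $k=0$.
- If $n_{b_{i-1}}<n\le n_{b_i}$, take $z=e(b_i)$ and $k=n_{b_{i-1}}$. By (i) and Lemma 3.2, $|x_k-z|\le2h+o(1)$.
- If $n>n_{b_M}$, take $z=e(0)\in K(0)$ and $k=n_{b_M}$. By (i), $|x_k-z|=o(1)$.

This proves (3.3). Since $\sigma(b_{i(n)})$ is nondecreasing in $n$ and $h$ is arbitrary, (ii) follows. ∎

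**Corollary 3.5.** *Under $(\mathcal H_F)$, every run with $\varepsilon_n\to0$ converges to a point of $S$.*

*Proof.* Discard finitely many terms. By Lemma 2.1, the run is bounded and $\sum\lambda_nG_{\varepsilon_n}(x_{n+1})<+\infty$. As $\sum\lambda_n=+\infty$, some subsequence $(x_{k_\nu})$ tends to a point $a\in S$. The tails $(x_n)_{n\ge k_\nu}$ form a family issued from $a$.

Each tail contains arbitrarily late iterates whose positions are arbitrarily close to $0$. By Theorem 3.4 (ii), $\sup_{n\ge k_\nu}\pi(x_n)\to0$, and so $\sup_{n\ge k_\nu}|x_n-a|\to0$. ∎

Together with [11, Theorem 3.1], this gives convergence to a point of $S_1$ for every slow control in Cabot's setting, provided the data are definable and $S_1$ is bounded.

## 4. The timetable

### 4.1. Motion at a given scale

Let $b$ be a positive scale. By the argument used for $K(b)$, the epigraphs of $G_\varepsilon/b(\varepsilon)$ converge. Their limit is the epigraph of a closed convex function $\Psi_b\ge0$ with $\Psi_b(z_*)=0$. By Attouch's theorem [2],
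$$\operatorname{prox}_{G_\varepsilon/b(\varepsilon)}\longrightarrow\operatorname{prox}_{\Psi_b}\quad\text{uniformly on bounded sets.}\tag{4.1}$$
Note that $K(Ab)\subset[\Psi_b\le A]$ for every constant $A>0$.

Let $U_b(t)$ be the semigroup generated by $\dot u\in-\partial\Psi_b(u)$ on $\overline{\operatorname{dom}\Psi_b}$. We use the following classical facts [10]. The maps $U_b(t)$ are nonexpansive. Each orbit is continuous, converges to a minimizer, and satisfies $\Psi_b(u(t))\le|u(0)-z_*|^2/2t$. If $v\in\partial\Psi_b(w)$, the orbit from $w$ is $|v|$-Lipschitz.

The next lemma is a quantitative form of Bénilan's uniqueness argument for integral solutions [7].

**Lemma 4.1.** *Let $u:[0,T]\to H$ be $\Lambda$-Lipschitz, let $0=t_0<\dots<t_n=T$ have steps at most $h$, and let $x_0,\dots,x_n$ satisfy $|x_j-u(s)|\le D$ for all $j$ and $s$. Suppose that, for almost every $s$, the pair $(z,v)=(u(s),-\dot u(s))$ satisfies*
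$$|x_l-z|^2\le|x_i-z|^2+2\sum_{j=i}^{l-1}(t_{j+1}-t_j)\langle v,z-x_{j+1}\rangle+\zeta\qquad(i\le l).\tag{4.2}$$
*Then, for every $\mu>0$,*
$$|x_n-u(T)|^2\le|x_0-u(0)|^2+8D\Lambda\mu+(2+T/\mu)(\zeta+4D\Lambda h).$$

*Proof.* Put $X(0)=x_0$, $X=x_{j+1}$ on $(t_j,t_{j+1}]$, and $\phi(t,s)=|X(t)-u(s)|^2$. Then $|\partial_s\phi|\le2D\Lambda$. Let $\zeta'=\zeta+4D\Lambda h$. Rounding $t\le t'$ up to the grid, we obtain from (4.2), for almost every $s$,
$$\phi(t',s)-\phi(t,s)+\int_t^{t'}\partial_s\phi(r,s)\,dr\le\zeta'.\tag{4.3}$$
In particular, for all $s,s'$,
$$\phi(t',s')\le\phi(t,s)+2D\Lambda(t'-t+|s'-s|)+\zeta'.\tag{4.4}$$
This settles the case $T\le\mu$.

Otherwise, let $Q(t)$ be the mean of $\phi$ over $[t,t+\mu]^2$, for $0\le t\le T-\mu$. The function $Q$ is Lipschitz. Integrating (4.3), with $t'=t+\mu$, over $s\in[t,t+\mu]$ gives $Q'\le\zeta'/\mu$ almost everywhere. By (4.4), both $Q(0)-\phi(0,0)$ and $\phi(T,T)-Q(T-\mu)$ are at most $4D\Lambda\mu+\zeta'$. Adding the three estimates proves the lemma. ∎

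**Lemma 4.2.** *Consider a family issued from $a$ and a positive scale $b$. If $k\le n$, $x_k\to w\in\overline{\operatorname{dom}\Psi_b}$ and $T:=\tau_b(n)-\tau_b(k)\to t<+\infty$, then $x_n\to U_b(t)w$.*

*Proof.* Let $v\in\partial\Psi_b(z)$. Put
$$z(\varepsilon)=\operatorname{prox}_{G_\varepsilon/b(\varepsilon)}(z+v),\qquad v(\varepsilon)=z+v-z(\varepsilon).$$
The curve $z(\cdot)$ is definable and tends to $z$ by (4.1). For all $x$,
$$G_\varepsilon(z(\varepsilon))-G_\varepsilon(x)\le b(\varepsilon)\langle v(\varepsilon),z(\varepsilon)-x\rangle.$$
By (2.1), inequality (4.2) therefore holds for the points $x_k,\dots,x_n$ and the times $\tau_b(j)-\tau_b(k)$, with
$$\zeta=6DV+2E+2TV(D+|v|).\tag{4.5}$$
Here $V$ is the variation of $z(\cdot)$ on $(0,\varepsilon_0]$, so $\zeta=o(1)$. Both sides of (4.2) are uniformly Lipschitz in $(z,v)$ on bounded sets. Using finite nets, we get one $\zeta=o(1)$ for any given compact part of the graph of $\partial\Psi_b$.

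Let $w'\in\operatorname{dom}\partial\Psi_b$. Apply Lemma 4.1 to the bounded Lipschitz orbit from $w'$, with $h=o(1)$. Passing to the limit and then letting $\mu\to0$ gives
$$\limsup|x_n-U_b(t)w'|\le|w-w'|.$$
Since $\operatorname{dom}\partial\Psi_b$ is dense in $\operatorname{dom}\Psi_b$, we can let $w'\to w$. ∎

The *frozen run* with parameter $\varepsilon$ is defined by $y_0^\varepsilon=a$ and $y^\varepsilon_{k+1}=\operatorname{prox}_{F_\varepsilon}(y_k^\varepsilon)$. Along any sequence $\varepsilon\to0$, frozen runs form a family issued from $a$, with $\tau_b(k)=kb(\varepsilon)$.

**Proposition 4.3.** *To each positive scale $b$ corresponds a number $\rho(b)\in[0,L]$ such that, for every family issued from $a$:*

(i) *if $\tau_b(n)\to1$, then $x_n\to\gamma(\rho(b))$;*

(ii) *$\pi(x_n)\ge\rho(b)-o(1)$ when $\tau_b(n)\ge1$, and $\pi(x_n)\le\rho(b)+o(1)$ when $\tau_b(n)\le1$.*

*The numbers $\rho(b)$ are dense in $[0,L]$.*

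*Proof.* (i) As $\sigma$ is monotone, $w_b=\lim_{A\to\infty}e(Ab)$ exists, and it lies in $\overline{\operatorname{dom}\Psi_b}$. Fix $A>R^2$ and put $k=n_{Ab}$. Proposition 2.2 (iii) gives $\tau_b(k)\le R^2/2A+o(1)$, so eventually $k\le n$. Theorem 3.4 (i) gives $x_k\to e(Ab)$. By Lemma 4.2, every cluster point of $x_n$ has the form
$$U_b(1-t)\,e(Ab),\qquad0\le t\le R^2/2A.$$
Letting $A\to\infty$, we find $x_n\to U_b(1)w_b$, a point independent of the family. It lies on the route, by Theorem 3.4 (ii) applied to frozen runs. Let $\rho(b)$ be its position.

(ii) The increments of $\tau_b$ are $o(1)$. If $\tau_b(n)\ge1$, there is thus $k\le n$ with $\tau_b(k)\to1$, and we apply (i) and Theorem 3.4 (ii). If $\tau_b(n)\le1$, replace the run after $x_n$ by exact unit proximal steps with the constant parameter $\varepsilon_n$. This is again a family issued from $a$. It has an index $k\ge n$ with $\tau_b(k)\to1$, and we conclude in the same way.

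For density we may assume $L>0$. The numbers $\sigma(b)$, $b>0$, are then dense, so it suffices to approximate each of them. Consider frozen runs. By Proposition 2.2 (iii), $n_b$ is finite and, along a subsequence, $\tau_b(n_b)\to t_0<+\infty$. Given $t>0$, choose $n\ge n_b$ with $\tau_b(n)\to t_0+t$. Lemma 4.2 and (i) give two expressions for the limit of $x_n$:
$$U_b(t)e(b)=\gamma\big(\rho(b/(t_0+t))\big).$$
Hence $\rho(b/(t_0+t))\to\sigma(b)$ as $t\to0$. ∎

### 4.2. The main theorem

For $s\in[0,L]$, define the frozen travel time
$$\Theta(s,\varepsilon)=\inf\{k\ge1:\ \pi(y_k^\varepsilon)\ge s\}\in[1,+\infty].$$
It is nondecreasing in $s$. Like $\gamma$, the function $\Theta$ depends only on $(F_\varepsilon)$ and $a$. Given steps and a control, define $s_n$ by (1.2), with $1/\infty=0$ and $\sup\emptyset=0$.

**Theorem 4.4.** *Assume $(\mathcal H_F)$, let $a\in S$, and let $\gamma$ be the route from $a$. For every $\delta>0$ there is $\Delta>0$, depending only on $(F_\varepsilon)$, $a$, $\bar\lambda$ and $\delta$, such that every run with*
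$$|x_0-a|+\varepsilon_0+\sum_n\lambda_n\eta_n\le\Delta$$
*satisfies*
$$\sup_{n\ge0}|x_n-\gamma(s_n)|\le\delta.$$

*Proof.* Suppose not. By Theorem 3.4 (ii) and compactness, there are a family issued from $a$ and indices $n$ such that $s_n\to s$ and $\pi(x_n)\to s'\ne s$.

*Case (a): $s<s'$.* By density, choose a positive scale $b$ and a number $r$ with $s<r<\rho(b)<s'$. Apply Proposition 4.3 (i) to the frozen runs at the index $\lfloor1/b(\varepsilon)\rfloor$. It gives $\Theta(r,\varepsilon)\le1/b(\varepsilon)$ for all small $\varepsilon$. Eventually $s_n<r$, so
$$\tau_b(n)\le\sum_{k<n}\frac{\lambda_k}{\Theta(r,\varepsilon_k)}<1.$$
Proposition 4.3 (ii) then gives $s'\le\rho(b)$, a contradiction.

*Case (b): $s'<s$.* Choose $b$ and $r$ with $s'<\rho(b)<r<s$. By Proposition 4.3 (ii), for all small $\varepsilon$ we have $\pi(y^\varepsilon_k)<r$ whenever $kb(\varepsilon)\le1$. Thus $\Theta(r,\varepsilon)\ge1/b(\varepsilon)$. Eventually $s_n>r$, and the monotonicity of $\Theta$ gives
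$$\tau_b(n)\ge\sum_{k<n}\frac{\lambda_k}{\Theta(r,\varepsilon_k)}\ge1.$$
Proposition 4.3 (ii) then gives $s'\ge\rho(b)$, a contradiction. ∎

For Cabot's algorithm, the starting point can be arbitrary.

**Corollary 4.5.** *Let the family (1.1) satisfy $(\mathcal H_F)$. Fix $x_0\in H$ and steps satisfying $(\mathcal H_\lambda)$. Let $a\in S_0$ be the limit of the classical proximal sequence $y_0=x_0$, $y_{n+1}=\operatorname{prox}_{\lambda_n\Phi_0}(y_n)$. Then the sequences generated by $(A)$ under $(\mathcal H_\varepsilon)$ and $(\mathcal H_\eta)$ satisfy*
$$\sup_{n\ge0}\big|x_n-(y_n-a)-\gamma(s_n)\big|\longrightarrow0\qquad\text{as }\varepsilon_0+E\to0.$$

*Proof.* Let $(x_n')$ be any exact solution of $(A)$ with the same steps and control. Adding the two subgradient inequalities gives
$$|x_{n+1}-x'_{n+1}|^2\le|x_n-x'_n|^2+2\lambda_n\eta_n.\tag{4.6}$$
Since $F_\varepsilon$ epi-converges to $\Phi_0$, the proximal maps converge. Taking $x_0'=x_0$ in (4.6), we see that $x_n\to y_n$ for each fixed $n$.

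Now take $x_0'=a$, so that $x_n'\to a$ for each fixed $n$. Fix $k$. For $n\ge k$ we have $|y_n-a|\le|y_k-a|$ and, by (4.6), $|x_n-x_n'|\le|y_k-a|+o(1)$. Hence
$$\sup_n|x_n-(y_n-a)-x_n'|\le2|y_k-a|+o(1).$$
Let $k\to\infty$ and apply Theorem 4.4 to $(x_n')$. ∎

## 5. Polynomially bounded data: a product formula

Assume now that the structure is *polynomially bounded*, so that every definable function tending to $0$ at $0^+$ is $O(\varepsilon^\theta)$ for some $\theta>0$. This covers (1.1) with semialgebraic or globally subanalytic data and arbitrary real exponents [20].

We use Miller's theorem on uniform asymptotics [20, 17]: *for a definable family of real functions of $\varepsilon$, there is a finite set of exponents $p$, with each $\varepsilon^p$ definable, such that every member either vanishes near $0$ or is equivalent to some $c\varepsilon^p$ with $c\ne0$.*

The functions $\Psi_j$ below form a development by $\Gamma$-convergence, in the spirit of Anzellotti–Baldo [1] and Attouch [3]. The point of the theorem is the estimate (5.1), which holds for all times and all monotone controls.

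**Theorem 5.1.** *Assume $(\mathcal H_F)$ in a polynomially bounded structure.*

(i) *There are exponents $0<p_1<\dots<p_m$, with $m\ge0$, such that the functions $\Psi_j=\Psi_{\varepsilon^{p_j}}$ and the sets $C_0=S$, $C_j=\operatorname{argmin}\Psi_j$ satisfy $\overline{\operatorname{dom}\Psi_j}=C_{j-1}$ and $C_m=K(0)$.*

(ii) *Given $a\in S$, let $u_j$ solve $\dot u_j\in-\partial\Psi_j(u_j)$, with $u_1(0)=a$ and $u_{j+1}(0)=u_j(+\infty)$. There are $C,\theta,\Delta_0>0$ such that every run with $|x_0-a|\le1$ and $\Delta:=\varepsilon_0+E\le\Delta_0$ satisfies, for all $n$,*
$$\Big|x_n-a-\sum_{j=1}^m\Big[u_j\Big(\sum_{k<n}\lambda_k\varepsilon_k^{p_j}\Big)-u_j(0)\Big]\Big|\le|x_0-a|+C\Delta^\theta.\tag{5.1}$$

*Proof.* (i) Apply Miller's theorem to
$$\omega(x,r,\varepsilon)=\min\Big\{1,\ \min_{|y-x|\le r}G_\varepsilon(y)\Big\},\qquad x\in H,\ r>0.$$
Let $p_1<\dots<p_m$ be the positive exponents obtained, and put $p_0=0$. Since $\Psi_j(x)=\sup_{r>0}\lim_{\varepsilon\to0}\varepsilon^{-p_j}\omega(x,r,\varepsilon)$, we have for $0\le j\le m$
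$$C_j=\{x:\ \omega(x,r,\varepsilon)=o(\varepsilon^{p_j})\text{ for all }r>0\}.$$
These sets are closed, and $\operatorname{dom}\Psi_j\subset C_{j-1}$. If $x\in C_{j-1}$, then $\omega(x,r,\varepsilon)=O(\varepsilon^{p_j})$ for all $r$, so every ball around $x$ meets $\operatorname{dom}\Psi_j$. Finally, $x\in C_m$ exactly when each $\omega(x,r,\cdot)$ vanishes near $0$, that is, when $x\in K(0)$.

(ii) Write $\tau_j=\tau_{\varepsilon^{p_j}}$. Call a quantity *negligible* if it is $O(\Delta^\theta)$ for some $\theta>0$, uniformly over the runs considered. All iterates and orbits below stay in a fixed bounded set.

*Step 1: estimates on the orbits.* The definable function $t\mapsto|u_j(0)-\operatorname{prox}_{t\Psi_j}u_j(0)|$ tends to $0$, so it is $O(t^\theta)$ for some $\theta>0$. Comparison with the Lipschitz orbit from $\operatorname{prox}_{t\Psi_j}u_j(0)$ gives
$$\sup_{s\ge0}|u_j(s+t)-u_j(s)|\le3|u_j(0)-\operatorname{prox}_{t\Psi_j}u_j(0)|=O(t^\theta)\qquad(t\to0).\tag{5.2}$$
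On a fixed ball, the supremum of $d(\cdot,C_j)$ over $[\Psi_j\le r]$ is definable and tends to $0$ with $r$. Since $\Psi_j(u_j(t))=O(1/t)$, we get, after decreasing $\theta$,
$$|u_j(t)-u_j(+\infty)|\le2d(u_j(t),C_j)=O(t^{-\theta})\qquad(t\to+\infty).\tag{5.3}$$

*Step 2: tracking one orbit.* Let $J_j^\varepsilon$ and $J_j$ be the proximal maps of $\varepsilon^{-p_j}G_\varepsilon$ and $\Psi_j$. By (4.1), the definable function
$$\Delta\mapsto\inf\{t>0:\ |J_j^\varepsilon w-J_jw|\le t\text{ whenever }\varepsilon\le\Delta,\ |w|\le1/t\}$$
tends to $0$. So there is $\beta>0$ such that, for small $\Delta$ and all $j$,
$$|J_j^\varepsilon w-J_jw|\le\Delta^\beta\qquad(\varepsilon\le\Delta,\ |w|\le\Delta^{-\beta}).$$
We may assume $\beta\le1$ and $\beta\le p_j-p_{j-1}$ for all $j$. The coordinates of $\varepsilon\mapsto J_j^\varepsilon w$ have a number of monotone pieces bounded independently of $w$. For $|w|\le\Delta^{-\beta}$, these curves therefore have variation $O(\Delta^\beta)$ on $(0,\Delta]$.

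Put $\kappa=\beta/6$ and $w'=\operatorname{prox}_{\Delta^\kappa\Psi_j}u_j(0)$. Then $|w'-u_j(0)|$ is negligible, and the orbit from $w'$ is $\Delta^{-\kappa}$-Lipschitz. Let $k\le n$ with $\tau_j(n)\le2\Delta^{-\kappa}$. By (4.5), Lemma 4.1 applies to this orbit with
$$\Lambda=\Delta^{-\kappa},\qquad T\le2\Delta^{-\kappa},\qquad h=O(\Delta^{6\kappa}),\qquad\zeta=O(\Delta^{4\kappa}).$$
For $\mu=\Delta^{2\kappa}$, its error term is $O(\Delta^\kappa)$. Hence
$$\big|x_n-u_j(\tau_j(n)-\tau_j(k))\big|\le|x_k-u_j(0)|+\text{negligible}.\tag{5.4}$$

*Step 3: matching.* Put $k_0=0$, and let $k_j\le+\infty$ be the first $n$ with $\tau_j(n)\ge\Delta^{-\kappa}$. Since $\tau_{j+1}\le\Delta^\beta\tau_j$, we have $k_0\le\dots\le k_m$. For $n\le k_j$ we have $\tau_j(n)\le2\Delta^{-\kappa}$, and $\tau_i(n)$ is negligible for $i>j$.

Let $\hat x_n$ be the approximation of $x_n$ in (5.1), and let $k_{j-1}\le n\le k_j$. Use (5.3) for the terms of index less than $j$, and (5.2) for those of index greater than $j$. The sum telescopes, and $\hat x_n-u_j(\tau_j(n))$ is negligible. Since $\tau_j(k_{j-1})$ is negligible too, (5.2) and (5.4) give
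$$|x_n-\hat x_n|\le|x_{k_{j-1}}-u_j(0)|+\text{negligible}.$$
If $k_j$ is finite, (5.3) gives the same bound for $|x_{k_j}-u_j(+\infty)|$. Induction on $j$ proves (5.1) for $n\le k_m$.

For $n\ge k_m$, let $z=u_m(+\infty)$, or $z=a$ if $m=0$. Then $\hat x_n-z$ is negligible and $z\in K(0)$. Apply (2.1) to a definable curve of minimizers tending to $z$. Its variation on $(0,\Delta]$ is negligible, so $|x_n-z|\le|x_{k_m}-z|+\text{negligible}$. ∎

*Remark 5.1.* The formula detects motion inside $S_1$. Take $\Phi_0(u,y)=y^2/(2u)$ on $[1,2]\times[0,1]$, equal to $+\infty$ elsewhere, and $\Phi_1=|1-y|$. Then $S_1=[1,2]\times\{0\}$ and, for $\varepsilon\le1/2$,
$$G_\varepsilon(u,y)=\frac{(y-\varepsilon u)^2}{2u}+\varepsilon^2\,\frac{2-u}2 .$$
From $x_0=(1,0)$, we get $x_n=\big(\min\{2,\,1+\frac12\sum_{k<n}\lambda_k\varepsilon_k^2\},\,0\big)+O(\Delta^\theta)$ for all $n$.

## 6. Two-level examples. Role of the hypotheses

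### 6.1. A construction

Let $p>1$, and put
$$W(t,\varepsilon)=t^p/p-\varepsilon^p/p-\varepsilon^{p-1}(t-\varepsilon)\ge0,\qquad\kappa_p=\min\{W(1,\tfrac12),W(1,2)\}.$$
The function $W$ is homogeneous of degree $p$, and $W(1,\cdot)$ decreases on $[0,1]$ and increases afterwards. Thus $0<\kappa_p\le1/p$, and $W(t,\varepsilon)\ge\kappa_pt^p$ for $t\notin[\varepsilon/2,2\varepsilon]$.

Let $X$ be a nonempty compact convex set. Let $g:X\times[0,1]\to\mathbb R$ be convex and continuous in its first variable, with $0\le g(u,t)\le\kappa_pt^p$. Define
$$\Phi_0(u,y)=\sup_{0\le t\le1}\{ty-t^p/p+g(u,t)\}\ \text{ on }X\times[0,1],\qquad\Phi_1(u,y)=|1-y|,\tag{6.1}$$
with $\Phi_0=+\infty$ elsewhere. The function $\Phi_0$ is closed and convex.

**Lemma 6.1.** *For (6.1), we have $\min\Phi_0=0$ and $S_0=S_1=X\times\{0\}$. For $\varepsilon\le1/2$ and $u\in X$, the function $\tilde G_\varepsilon=\Phi_0+\varepsilon(\Phi_1-1)+\varepsilon^p/p$ satisfies*
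$$\tilde G_\varepsilon(u,y)\ge g(u,\varepsilon),\qquad\tilde G_\varepsilon(u,\varepsilon^{p-1})\le\sup_{\varepsilon/2\le t\le2\varepsilon}g(u,t).$$
*In particular, $(D_1)$ holds with $\alpha=1/p$.*

*Proof.* Since $0\le g\le t^p/p$, the function $\Phi_0$ vanishes on $X\times\{0\}$ and is positive elsewhere. The first inequality follows by taking $t=\varepsilon$ in (6.1). For the second, note that
$$\tilde G_\varepsilon(u,\varepsilon^{p-1})=\sup_t\{g(u,t)-W(t,\varepsilon)\},$$
and that the terms with $t\notin[\varepsilon/2,2\varepsilon]$ are nonpositive. ∎

### 6.2. A continuum of time scales

Let $(X_r)_{0\le r\le1}$ be a nonincreasing, Hausdorff continuous family of nonempty compact convex sets. The *sweeping orbit* $w$ from $w_0\in X_0$ is the limit of the successive projections on the sets $X_r$ along finer and finer partitions of $[0,1]$. Routes were built in this way, and the next result is a converse.

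**Theorem 6.2.** *Assume that $(X_r)$ is definable in an o-minimal structure containing the exponential. There is a definable two-level problem, with $S_1=X_0\times\{0\}$, that has the following properties for every $w_0\in X_0$.*

(i) *Up to parametrization, the route from $(w_0,0)$ is $r\mapsto(w(r),0)$.*

(ii) *For $0<r<1$, take $x_0=(w_0,0)$, $\lambda_n=1$, $\eta_n=0$ and $\varepsilon_n=(n+\nu)^{-1/(2+r)}$ in $(A)$. Then $\lim_nx_n$ tends to $(w(r),0)$ as $\nu\to\infty$.*

*Proof.* Use (6.1) with $p=2$, $X=X_0$ and
$$g(u,t)=c\max_{0\le r\le1}t^{2+r}d(u,X_r),$$
where $c>0$ is small. Hypothesis $(\mathcal H_F)$ holds. As $g$ vanishes for $u\in X_1$, Lemma 6.1 gives $\tilde G_\varepsilon=G_\varepsilon$ and
$$G_\varepsilon(u,y)\ge g(u,\varepsilon),\qquad G_\varepsilon(u,\varepsilon)\le8g(u,\varepsilon).$$

Put $\beta_r=\varepsilon^{2+r}$. If $u\in X_r$, continuity of the family gives $g(u,\varepsilon)=o(\beta_r)$. If $u\in X_0\setminus X_r$, then $u\notin X_{r'}$ for some $r'<r$, so $g(\cdot,\varepsilon)/\beta_r\to+\infty$ uniformly near $u$. Since $S=X_0\times\{0\}$, it follows that $K(A\beta_r)=X_r\times\{0\}$ for all $A>0$, and that $\Psi_{\beta_r}$ is the indicator function of this set. Also $K(0)=X_1\times\{0\}$.

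Fine partitions of $[0,1]$ thus give chains of small mesh, so $e(\beta_r)=(w(r),0)$. By (3.1), $|w(r)-w(r')|$ is at most twice the Hausdorff distance between $X_r$ and $X_{r'}$. Hence $r\mapsto e(\beta_r)$ runs continuously and monotonically along the route, from one end to the other. This proves (i).

The semigroup $U_{\beta_r}$ is the identity, so the proof of Proposition 4.3 gives $\gamma(\rho(\beta_r))=(w(r),0)$. For the controls in (ii), $\tau_{\beta_r}(+\infty)=+\infty$, while $\tau_{\beta_{r'}}(+\infty)\to0$ for each $r'>r$. The limit $\lim_nx_n$ exists by Corollary 3.5. By Proposition 4.3 (ii) and Theorem 3.4, its cluster points as $\nu\to\infty$ lie on the route between $(w(r),0)$ and $(w(r'),0)$. Let $r'\downarrow r$. ∎

The selected solution can therefore move continuously with the decay exponent of the control. This is why Theorem 4.4 cannot in general be reduced to finitely many clocks.

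### 6.3. Definability and monotonicity cannot be dropped

Corollary 3.5 answers the question of [11, Remark 3.3] positively under $(\mathcal H_F)$. For general convex data the answer is negative, for every control outside $\ell^p$.

**Proposition 6.3.** *Let $p>1$. Assume $(\mathcal H_\varepsilon)$, $(\mathcal H_\lambda)$, $\varepsilon_n\to0$ and $\sum\lambda_n\varepsilon_n^p=+\infty$. There is a convex two-level problem on $\mathbb R^2$, with $\operatorname{dom}\Phi_0$ compact, which satisfies $(D_1)$ with exponent $p$ and for which no run with these steps and this control converges.*

*Proof.* Choose $c_0=1$ and, inductively, $0<c_{k+1}<c_k/4$ so small that the interval
$$I_k=\{n\ge1:\ 2c_{k+1}<\varepsilon_n\le c_k/2\}$$
satisfies $\sum_{n\in I_k}\lambda_n\varepsilon_n^p\ge k$. Use (6.1) with $X=[-1,1]$, $g(u,0)=0$ and
$$g(u,t)=\tfrac12\kappa_pt^p\big(1-(-1)^ku\big)\qquad(c_{k+1}<t\le c_k).$$
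For $n\in I_k$, Lemma 6.1 shows that $\tilde G_{\varepsilon_n}$ vanishes at $z_n=((-1)^k,\varepsilon_n^{p-1})$.

Write $x_n=(u_n,y_n)$ and add the inequalities (R) at $z_n$ over $n\in I_k$. The domain has squared diameter $5$, and the changes of reference point cost at most $2$ in total. We obtain
$$\kappa_p\sum_{n\in I_k}\lambda_n\varepsilon_n^p\big(1-(-1)^ku_{n+1}\big)\le7+2E.$$
Therefore $\min_{n\in I_k}\big(1-(-1)^ku_{n+1}\big)\to0$ as $k\to\infty$. Both $1$ and $-1$ are cluster points of $(u_n)$. ∎

*Remark 6.1.* Theorem 4.4 fails for nonmonotone controls, even for semialgebraic families. Let $F_\varepsilon$ be the indicator function of the line $\{y=\varepsilon u\}$ in $\mathbb R^2$. Then $S=K(0)=\mathbb R\times\{0\}$, so every route is a single point. If the control alternates between $\delta$ and $2\delta$, the exact iterates are alternating projections on two distinct lines. They tend to the origin from every starting point, however small $\delta$ is.
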